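# A Short Proof of Instance Concept Learnability with Bags as Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of both learnability theorems of Doran and Ray (2014) for multiple-instance data with bags as distributions. The first says that accurate instance concepts can be learned from bag labels. The second says that ordinary least squares learns a concept with low area-under-ROC error. The original proofs rest on two separate sample complexity theorems. We replace both with one elementary lemma, which comes down to the identity $(1-r)(1+s)+(1-s)(1+r)=2-2rs$. With the same algorithms and assumptions, we recover the first bound with explicit constants and reduce the leading factor of the second from $(\epsilon\gamma p)^{-4}$ to $(\epsilon\gamma^2p)^{-1}$.

## Introduction

Multiple-instance (MI) learning (Dietterich, Lathrop, and Lozano-Pérez 1997) concerns data in which labels are attached to *bags* of instances. A molecule, for example, may be known to bind to a protein although nobody knows which of its conformations is responsible. Learning an *instance concept* means learning to label the conformations from the labels of the molecules.

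Doran and Ray (2014; see also 2016) model a bag as a distribution over instances and prove two results. First, the "minimum one-sided disagreement" strategy learns an accurate instance concept. Second, empirical risk minimization (ERM) with the quadratic loss ranks instances well, as measured by area under ROC (AUC). Both proofs are reductions. The statistical work is done by Simon (2012) for the first result and by Kearns and Schapire (1994) for the second.

In this work, we prove both results directly. We give each hypothesis a weight that is a product over the training examples. Each factor has mean at most one, and mean noticeably below one wherever the hypothesis is wrong. One lemma shows that a hypothesis of large weight is unlikely to have large error, even if it is chosen after seeing the data. Each theorem then follows from a choice of weight. We use no $\epsilon$-net theorem, uniform convergence theorem, or covering number bound, and our only tail inequality is Markov's. The two textbook facts we need are proved where they appear.

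## Bags as Distributions

Let $\mathcal X$ be the instance space and $f:\mathcal X\to\{0,1\}$ the unknown instance concept. A bag $B$ is a distribution on $\mathcal X$ with a label $F(B)\in\{0,1\}$. A *bag-labeled instance* $(X,Y)$ is obtained by drawing $B$ from a distribution $D_{\mathcal B}$, drawing $X$ from $B$, and setting $Y=F(B)$. The learner sees $n$ independent copies $(X_i,Y_i)$. The function
$$c(x)=\Pr(Y=1\mid X=x)$$
is the probabilistic concept (p-concept) of the process.

Throughout, $\epsilon,\delta\in(0,1)$ and $\gamma\in(0,1]$. All functions are assumed measurable, including the learner's prediction as a function of the sample and the test instance. Logarithms inside $O(\cdot)$ are read as at least one.

## Learning Accurate Instance Concepts

We begin with the definitions of Doran and Ray.

**Definition 1** (MI-GEN). *The pair $(D_{\mathcal B},F)$ belongs to $\text{MI-GEN}(D_{\mathcal X},f,\gamma)$ if $X$ has distribution $D_{\mathcal X}$, negative bags give no mass to positive instances, and $c(x)\le1-\gamma$ at every negative instance $x$.*

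We use only the following consequence:
$$f(x)=1\implies c(x)=1,\qquad f(x)=0\implies c(x)\le1-\gamma.\tag{1}$$

**Definition 2** (MI PAC-learning). *An algorithm MI PAC-learns a class $\mathcal F$ if, for every process as in Definition 1 with $f\in\mathcal F$, it uses $\mathsf{poly}(\frac1\gamma,\frac1\epsilon,\frac1\delta)$ bag-labeled instances and, with probability at least $1-\delta$, returns $h$ with $\Pr(h(X)\ne f(X))\le\epsilon$.*

To handle binary and real-valued hypotheses together, put $\theta=1-\gamma/2$. We say that $h:\mathcal X\to[0,1]$ classifies $x$ as positive when $h(x)>\theta$. Let $e_h(x)$ be $1$ if this classification differs from $f(x)$ and $0$ otherwise, and let $\mathrm{err}(h)=\mathrm E\,e_h(X)$. For binary $h$, this is the usual error.

**Lemma 1.** *Let $\mathcal H$ be a class of hypotheses with at most $N$ distinct restrictions to any $2n$ points, and let $0\le\beta\le1$. Suppose that the weights $w_h(x,y)\ge0$ depend on $h$ only through $h(x)$ and satisfy*
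$$\mathrm E\,[\,w_h(x,Y)\mid X=x\,]\le1-\beta e_h(x)\tag{2}$$
*for all $h\in\mathcal H$ and all $x$. Put $W(h)=\prod_{i=1}^n w_h(X_i,Y_i)$. Then every $\hat h\in\mathcal H$ chosen as a function of the sample satisfies*
$$\mathrm E\left[W(\hat h)\,\bigl(1+\beta\,\mathrm{err}(\hat h)\bigr)^n\right]\le N.$$

*Proof.* Draw fresh independent instances $X'_1,\dots,X'_n$ from $D_{\mathcal X}$, and let
$$Z(h)=\prod_{i=1}^n w_h(X_i,Y_i)\,\bigl(1+\beta e_h(X'_i)\bigr).$$
Integrating out the fresh instances shows that the expectation in the lemma equals $\mathrm E\,Z(\hat h)$.

We may generate these variables in a different order. First draw $2n$ independent instances $a_1,b_1,\dots,a_n,b_n$. Then, independently for each $i$, let a fair coin decide which of $a_i,b_i$ is $X_i$ and which is $X'_i$, and draw $Y_i$ given $X_i$.

Condition on the $a_i$ and $b_i$. For a fixed $h$, the $n$ factors of $Z(h)$ are independent. With $r=\beta e_h(a_i)$ and $s=\beta e_h(b_i)$, condition (2) bounds the mean of the $i$th factor by
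$$\tfrac12(1-r)(1+s)+\tfrac12(1-s)(1+r)=1-rs\le1.$$
So $Z(h)$ has conditional mean at most $1$. Now pick one representative $h$ for each restriction of $\mathcal H$ to the $2n$ points. Since $Z(h)$ is nonnegative and depends on $h$ only through this restriction, $Z(\hat h)$ is at most the sum of $Z(h)$ over the representatives. Hence $\mathrm E\,Z(\hat h)\le N$. □

To bound $N$ we use the lemma of Sauer (1972) in the following form. For every $0<t\le1$, the set $G$ of patterns that a binary class of Vapnik–Chervonenkis (VC) dimension at most $d$ induces on $m$ points satisfies
$$|G|\le t^{-d}(1+t)^m\le t^{-d}e^{tm}.\tag{3}$$
Indeed, $|G|\le1$ if $m=0$ or $d=0$. Otherwise $|G|=|G'|+|G''|$, where $G'$ consists of the patterns on the first $m-1$ points and $G''$ of those that extend to the last point in both ways. Adding the last point to a set shattered by $G''$ gives a set shattered by $G$, so $G''$ has VC dimension at most $d-1$. By induction, $|G|\le(t^{-d}+t^{1-d})(1+t)^{m-1}$, which is (3).

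*Minimum one-sided disagreement* (Simon 2012) considers the $h\in\mathcal F$ with $h(X_i)\le Y_i$ for all $i$. Among these it returns one with the fewest disagreements with the labels, or equivalently with the largest $\sum_i h(X_i)$.

**Theorem 1.** *Minimum one-sided disagreement MI PAC-learns any class $\mathcal F$ of VC dimension $d$ from*
$$n\ge\frac{6}{\epsilon\gamma}\left(d\ln\frac{12}{\epsilon\gamma}+\ln\frac1\delta\right)$$
*examples.*

*Proof.* Take
$$w_h(x,y)=\mathbb 1[h(x)\le y]\;\theta^{\,f(x)-h(x)}.$$
By (1), $f$ is almost surely one of the hypotheses the strategy considers. The output $\hat h$ therefore has $\sum_i\hat h(X_i)\ge\sum_if(X_i)$, and so $W(\hat h)\ge1$.

Again by (1), the mean of $w_h(x,Y)$ given $X=x$ is

- $1$, if $h(x)=f(x)$;
- $\theta$, if $h(x)=0$ and $f(x)=1$;
- $c(x)/\theta\le(1-\gamma)/\theta\le\theta$, if $h(x)=1$ and $f(x)=0$.

Thus (2) holds with $\beta=\gamma/2$. Apply Lemma 1 and Markov's inequality, bounding $N$ by (3) with $m=2n$ and $t=\epsilon\gamma/12$. Since $\ln(1+u)\ge u/(1+u)$, we get
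$$\Pr\bigl(\mathrm{err}(\hat h)>\epsilon\bigr)\le\frac{t^{-d}e^{2nt}}{(1+\epsilon\gamma/2)^n}\le\left(\frac{12}{\epsilon\gamma}\right)^{d}e^{n\epsilon\gamma/6-n\epsilon\gamma/3}\le\delta.\qquad\square$$

## Relation to Previous Work

The connection between MI data and one-sided noise is due to Blum and Kalai (1998). The strategy in Theorem 1 and the order of its sample size are due to Simon (2012), whose theorem Doran and Ray quote.

With the labels exchanged, the same strategy is used for learning from positive and unlabeled examples (Liu et al. 2002). Mansouri and Ben-David (2025) give a recent analysis of it when the positive and unlabeled samples are independent. They combine the $\epsilon$-net theorem for the class of symmetric differences, a lemma that transfers nets between distributions, and a further lemma for the unlabeled sample. In our proof, one weight handles false positives and false negatives together, and no generalization bound is imported.

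A useful measure of simplicity is the case $\gamma=1$. There Theorem 1 is the classical bound for consistent learners (Blumer et al. 1989), so any proof of Theorem 1 must prove or quote that bound. Its standard proof uses a second sample, a binomial tail estimate to pass to that sample, random swaps, and Sauer's lemma. Our proof dispenses with the tail estimate, because the passage to the second sample is an equality. Covering every $\gamma$ adds only the weight and its three-case check.

Several ingredients of Lemma 1 are well known. The second sample and the counting of restrictions go back to Vapnik and Chervonenkis (1971). Exponential moments over swapped pairs are used by Audibert (2004), Catoni (2007), and Steinke and Zakynthinou (2020). The closest work of this kind is by Grünwald, Steinke, and Zakynthinou (2021), who obtain fast rates for VC classes under a Bernstein condition. Condition (2) is a pointwise relative of the central condition (van Erven et al. 2015). Powers of the risk are also expressed exactly through fresh examples by Hanneke and Kontorovich (2026). What we add is the pairing of (2) with the factor $1+\beta e_h$, which makes the swap a one-line calculation, and the observation that both learners fit this pattern.

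Finally, it is known that least squares converges faster than the bound of Kearns and Schapire suggests when the class contains the regression function (Lee, Bartlett, and Williamson 1998; Györfi et al. 2002). The improved exponents below could also be obtained from that theory. Our purpose is to reach them without it.

## Learning High-AUC Instance Concepts

Let $\mathcal C$ be a class of functions $\mathcal X\to[0,1]$. Its *pseudo-dimension* is the VC dimension of the class of functions $(x,u)\mapsto\mathbb 1[h(x)>u]$ with $h\in\mathcal C$. ERM returns an $h\in\mathcal C$ minimizing $\sum_i(Y_i-h(X_i))^2$.

Assume that $p=\min\{\Pr(f(X)=0),\Pr(f(X)=1)\}$ is positive. Let $X_-$ and $X_+$ be independent draws from $D_{\mathcal X}$ conditioned on $f=0$ and $f=1$ respectively, and put
$$\mathrm{err}_{\mathrm{AUC}}(h)=\Pr\bigl(h(X_-)\ge h(X_+)\bigr).$$
Doran and Ray do not count ties as errors, so a bound on this quantity also bounds theirs.

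**Definition 3** (MI AUC-learning). *An algorithm MI AUC-learns with $\mathcal C$ if, for every process as in Definition 1 with $c\in\mathcal C$ and $p>0$, it uses $\mathsf{poly}(\frac1\gamma,\frac1\epsilon,\frac1\delta,\frac1p)$ bag-labeled instances and, with probability at least $1-\delta$, returns $h\in\mathcal C$ with $\mathrm{err}_{\mathrm{AUC}}(h)\le\epsilon$.*

As in the original theorem and its proof, the target $c$ is the p-concept of bag-labeled instances. It therefore satisfies (1), and $f=\mathbb 1[c>1-\gamma]$. We do not require (1) of the other members of $\mathcal C$.

We need the Bernoulli case of the lemma of Hoeffding (1963): if $Y\in\{0,1\}$ has mean $\mu$, then for all real $\lambda$,
$$\mathrm E\,e^{\lambda(Y-\mu)}\le e^{\lambda^2/8}.\tag{4}$$
To see this, note that the logarithm of the left side has value and derivative zero at $\lambda=0$. Its second derivative is $q(1-q)\le\frac14$, where $q=\mu e^\lambda/(1-\mu+\mu e^\lambda)$.

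**Theorem 2.** *Let $\mathcal C$ have pseudo-dimension $d$, and put $\alpha=\epsilon\gamma^2p$. Then ERM MI AUC-learns with $\mathcal C$ from*
$$n\ge\frac{20}{\alpha}\left(2d\ln\frac{81}{\alpha}+\ln\frac1\delta\right)$$
*examples.*

*Proof.* For the analysis only, we round hypotheses to a grid. Let $K=\lceil80/\alpha\rceil\le81/\alpha$ and $\mathcal H=\{\lceil Kh\rceil/K:h\in\mathcal C\}$. Let $g\in\mathcal H$ be the rounding of the ERM output $\hat h$. The rounding of $h(x)$ is determined by the $K$ bits $\mathbb 1[h(x)>j/K]$, $0\le j<K$. By (3) with $m=2nK$ and $t=K^{-2}$, we may therefore take $N=K^{2d}e^{2n/K}$.

For $h\in\mathcal H$, take
$$w_h(x,y)=\exp\bigl((y-c(x))^2-(y-h(x))^2\bigr).$$
The empirical loss of $\hat h$ is at most that of $c$, and rounding changes each term of the loss by at most $2/K$. Hence $W(g)\ge e^{-2n/K}$.

With $\Delta=h(x)-c(x)$, the exponent in $w_h$ equals $2\Delta(y-c(x))-\Delta^2$. By (4), the mean of $w_h(x,Y)$ given $X=x$ is at most $e^{-\Delta^2/2}\le1$. If $e_h(x)=1$, then (1) gives $|\Delta|\ge\gamma/2$, so this mean is at most
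$$e^{-\gamma^2/8}\le(1+\gamma^2/8)^{-1}\le1-\gamma^2/9.$$
Thus (2) holds with $\beta=\gamma^2/9$. Lemma 1 and Markov's inequality give
$$\Pr\bigl(\mathrm{err}(g)>\epsilon p\bigr)\le\frac{K^{2d}e^{4n/K}}{(1+\alpha/9)^n}\le\left(\frac{81}{\alpha}\right)^{2d}e^{n\alpha/20-n\alpha/10}\le\delta.$$

If $g$ classifies both $X_-$ and $X_+$ correctly, then $g(X_-)\le\theta<g(X_+)$. Rounding is monotone, so this forces $\hat h(X_-)<\hat h(X_+)$. For any fixed sample, therefore,
$$\mathrm{err}_{\mathrm{AUC}}(\hat h)\le\mathrm E\,e_g(X_-)+\mathrm E\,e_g(X_+)\le\frac{\mathrm{err}(g)}{p}.$$
The right side is at most $\epsilon$ with probability at least $1-\delta$. □

Since $\alpha\ge(\epsilon\gamma p)^2$, Theorem 2 implies the original bound of
$$O\left(\frac1{(\epsilon\gamma p)^4}\left(d\log\frac1{\epsilon\gamma p}+\log\frac1\delta\right)\right)$$
examples. The proof also covers classes in which the empirical minimum is not attained. If the average loss of $\hat h$ is within $\alpha/40$ of the infimum, the bound on the failure probability grows by a factor $e^{n\alpha/40}$, and twice as many examples suffice.

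## Conclusion

We have derived both theorems of Doran and Ray, for their original algorithms, from a single inequality about products. The proofs differ mainly in the weight: a power of $1-\gamma/2$ for minimum one-sided disagreement, and an exponentiated difference of losses for least squares. Like the original results, ours concern sample size and not the cost of computing the hypothesis. A natural next step is to look for similar weights for learning bag concepts.
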